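# A memory frontier for synapses under replay

Claude

*Autonomous unpublished manuscript*

## Abstract

A brain can protect old memories by building complex synapses, or by replaying recent experience to simpler ones. Lahiri and Ganguli bounded what the first strategy achieves on its own. Here we determine the exchange rate between the two. We consider all synapses with $M$ internal states that receive memories in episodes of at most $B$ items, with each episode presented $k$ times. Up to polylogarithmic factors in $M$, the best such synapse performs like one with $\min\{M^k, M\sqrt B\}$ states and no replay. In particular, $N$ synapses can sustain a memory lifetime proportional to $N$ with about $N^{1/2k}$ states each, rather than $N^{1/2}$, and this exponent is optimal. It is attained by a simple synapse that works like a vernier scale. The gain requires accurate replay: at any fixed error rate, a bounded number of replays improves nothing beyond constant factors. Our bounds also give the exact leading term in the space needed to compute the majority of a random stream in $k$ passes.

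## 1 Introduction

A synapse with finitely many states must overwrite old memories in order to store new ones [1]. One remedy is to give the synapse many hidden molecular states, as in the cascade model [2] and its successors [3]. Lahiri and Ganguli [4] studied all such models at once. They showed that for $N$ synapses with $M$ states each, the area under the memory curve is at most $\sqrt N(M-1)$. A lifetime proportional to $N$, which is the longest possible, therefore calls for on the order of $\sqrt N$ states in every synapse.

That theory assumes that a synapse meets each memory once. However, the hippocampus replays waking sequences during sleep [5], and replay is central to theories of consolidation [6]. Specific models show that transferring memories between populations of synapses can prolong them [7], but they leave the general questions open. How many molecular states is one replay worth? How much experience must be buffered before replay helps? What kind of synapse makes the best use of it?

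Related questions have been studied for streaming algorithms. Computing the majority of $n$ random bits takes $\Omega(\log n)$ bits of memory in one pass [8], and $\Omega((\log n)/k)$ bits in $k$ passes [9]. In one pass, a bias $n^{-\gamma}$ can be detected with $O(\log n)$ states if $\gamma<1/3$, and requires polynomially many if $\gamma>1/3$ [10]. An unspecified constant in the number of bits is an unspecified exponent in the number of states, so these results do not fix the value of a replay. Moreover, the method of [9] does not extend to the larger biases of [10], as its authors note [9, footnote 9].

Here we answer these questions for episodes replayed in their original order. With episodes of at most $B$ memories, each presented $k$ times, the optimal lifetime at a fixed recall threshold is

$$
\min\left\{N,\;N^{3/4}\sqrt{M_{\rm eff}}\right\},\qquad M_{\rm eff}=\min\left\{M^k,\;M\sqrt B\right\}, \tag{1}
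$$

up to a constant factor and a polylogarithmic change in $M$. Theorem 5 gives the precise statement. The exponent $3/4$ is the synaptic form of the threshold in [10], and appears because we let plasticity rules vary in time. Our main contribution is the formula for $M_{\rm eff}$, and above all the proof that no synapse can improve on the power $M^k$.

## 2 Framework: replayed episodes and their memory curves

We use the ideal observer framework of [2, 4], with balanced plasticity and with time counted in memories. There are $N$ independent, identical synapses. At a given synapse, memory $j$ requests potentiation ($X_j=+1$) or depression ($X_j=-1$). The $X_j$ are independent fair signs. The synapse has $M$ states, and its weight $w=\pm1$ is a function of its state.

The stream is divided in advance into *episodes* of at most $B$ consecutive memories. Each episode is presented $k$ times, in its original order, before the next begins. One may think of a day's experience followed by $k-1$ replays at night. At the $i$th presentation of memory $j$, the state moves according to a stochastic matrix $\mathbf M_{i,j}^{X_j}$.

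The initial distribution and all these matrices are arbitrary. Plasticity may thus differ between waking and sleep, or follow any other rhythm. Transitions that do not depend on the input can be absorbed into the matrices. The models of [4] correspond to $k=1$ with matrices independent of $j$.

The weights are read at the end of an episode. Their overlap with an unrelated pattern has mean zero and variance $N$, so memory $j$ has signal-to-noise ratio

$$
\mathrm{SNR}_j=\sqrt N\,m_j,\qquad m_j=\mathbb E[X_jw]. \tag{2}
$$

A model has *lifetime $n$ at threshold $\epsilon$* if, at the end of every episode, each of the latest $n$ memories has $\mathrm{SNR}_j\ge\epsilon$. The $X_j$ are orthonormal, so $\sum_jm_j^2\le1$ and $n\le N/\epsilon^2$. We call a lifetime of this order *extensive*.

For a fixed readout time and any set $J$ of $n$ stored memories, define the normalized area

$$
A=\sum_{j\in J}|m_j|. \tag{3}
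$$

Lifetime $n$ requires $A\ge\epsilon n/\sqrt N$ for the latest $n$ memories. Below, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\log$ is the natural logarithm.

## 3 Upper bounds on memory with replay

Fix the readout time. Let $Y_b$ be the expected final weight given the state at the end of episode $b$. Later episodes contain fresh memories, so $Y_b$ is a martingale with values in $[-1,1]$. Write $\Delta_b=Y_b-Y_{b-1}$. Let $Y'$ be an independent copy of $Y$, and put $\Gamma_b=\mathbb E|Y_b-Y_b'|$. Orthogonality of increments and Jensen's inequality give

$$
\sum_b\mathbb E\Delta_b^2\le1,\qquad 0\le\Gamma_0\le\Gamma_1\le\dots\le1. \tag{4}
$$

These are two finite budgets, and storing a memory draws on both. The idea of playing a second moment against a mean absolute difference comes from work on the maximum overhang problem [11].

### 3.1 Bounding area by episode length

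**Theorem 1.** *For any number and order of presentations within each episode,*

$$
A\le\left(\sqrt3\;nM\sqrt B\right)^{1/3}. \tag{5}
$$

*Proof.* Let $Z_b=\sum\operatorname{sgn}(m_j)X_j$, summed over the $n_b\le B$ memories of $J$ in episode $b$. Then $A=\sum_b\mathbb E[Z_b\Delta_b]$, and

$$
\mathbb E|Z_b|^3\le(\mathbb EZ_b^2\,\mathbb EZ_b^4)^{1/2}\le\sqrt3\,n_b\sqrt B .
$$

Let $p_{bs}$ be the probability of entering episode $b$ in state $s$. Let $d_{bs}$ and $v_{bs}$ be the means of $|\Delta_b|$ and $\Delta_b^2$ given that state. By (4), $\sum p_{bs}v_{bs}\le1$.

If two independent copies both enter in state $s$, their expected separation grows from zero to at least $d_{bs}$. From any other pair of states it does not decrease. Hence $\sum p_{bs}^2d_{bs}\le1$.

Since $Z_b$ is independent of the entering state, two applications of Hölder's inequality give

$$
A\le\sum_{b,s}\left(\mathbb E|Z_b|^3\right)^{1/3}\left(p_{bs}^2d_{bs}\right)^{1/3}\left(p_{bs}v_{bs}\right)^{1/3}\le\Big(M\sum_b\mathbb E|Z_b|^3\Big)^{1/3}.\qquad\square
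$$

For $B=1$, the bound is the same however often each memory is repeated. Repetitions must be spaced to be useful.

### 3.2 Bounding area by the number of presentations

When episodes are long, the number of presentations becomes the limiting resource.

**Theorem 2.** *For episodes of any lengths, each presented $k$ times in order,*

$$
A\le6\left[nM^k\left(2+\log(nM^k)\right)\right]^{1/3}. \tag{6}
$$

The proof is in §S1. As in [9], we fix the states at the ends of the presentations and run the $k$ presentations side by side, as one chain with $M^k$ states.

There are two difficulties. The end states can themselves be chosen in $M^k$ ways, and bounding each choice separately would spoil the exponent. Bounding each episode separately would also lose a power of $M$. We avoid the first loss by using entropy, which makes the choice of end states cost only a logarithm. We avoid the second by charging collisions of the side-by-side chain to the single budget $\Gamma$ in (4).

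### 3.3 Bounding area when replay is unreliable

Suppose now that the first presentation is exact, but each replayed event is reversed independently with probability $\delta\in(0,1/2]$. In this case we need no episode structure.

**Theorem 3.** *Take any schedule, fixed in advance, that presents each memory at most $k$ times. With replay error rate $\delta$, at any readout time,*

$$
A\le2k\,\delta^{1-k}(nM)^{1/3}. \tag{7}
$$

The proof is in §S2. For fixed $k$ and $\delta$, this is the bound without replay, up to a constant.

## 4 Reaching the frontier

### 4.1 A vernier synapse

Imagine a synapse whose states lie on a ring. During waking, each event turns it by $\pm1/p$ of a revolution. During replay it uses a ring of $p+1$ states, and each event turns it back by $1/(p+1)$. The net rotation is $\pm1/(p(p+1))$, far finer than either ring can resolve.

This is Chinese remainder arithmetic, which has been used in branching programs for threshold functions [12] and in theories of grid cells [13]. For $k$ presentations the construction is as follows.

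Let $P\ge Ck\log(2k)$. By Chebyshev's estimates, $[P/2,P]$ contains distinct primes $p_1,\dots,p_k$. Let $Q$ be their product, and take any $R$ with

$$
1\le R\le(P/2)^k/16. \tag{8}
$$

Some multiple $\omega$ of $2\pi/Q$ lies in $[1/(2R),1/R]$. By the Chinese remainder theorem, there are integers $a_i$ with $\omega\equiv\sum_i2\pi a_i/p_i\pmod{2\pi}$.

During presentation $i$, the state is a $p_i$th root of unity $e^{\mathrm i\theta}$, and an event $x$ rotates it by $2\pi a_ix/p_i$. When the presentation ends, the state jumps to a random point of the next ring, with ring 1 following ring $k$.

We choose this jump to have mean $\rho e^{\mathrm i\theta}$, where $\rho=\cos(2\pi/P)$. This is possible because the convex hull of each ring contains the disc of radius $\rho$. Only one ring is in use at a time, so $P$ states suffice.

Start at $\theta=0$ and run through $\ell$ memories in $t$ episodes. Then $\mathbb E[e^{\mathrm i\theta}\mid X]=\rho^{kt}\exp(\mathrm i\omega\sum_jX_j)$, so

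$$
\mathbb E\sin\theta=0,\qquad\mathbb E[X_j\sin\theta]=\rho^{kt}\sin\omega\,\cos^{\ell-1}\omega\ \ge0. \tag{9}
$$

Using $\cos^ry\ge1-ry^2/2$ and $\sin\omega\ge0.84\,\omega$, we obtain

$$
\mathbb E[X_j\sin\theta]\ge\frac1{10R}\qquad\text{if }\ \ell\le R^2\ \text{ and }\ t\le\frac{P^2}{40k}. \tag{10}
$$

**Theorem 4.** *For all $k$ and $B\le n$, there is a synapse with at most*

$$
C\left(n^{1/2k}+\sqrt{kn/B}+k\log(2k)\right) \tag{11}
$$

*states for which $m_j\ge1/(160\sqrt n)$ holds for each of the latest $n$ memories, at the end of every episode. Its rule is the same in every episode, and changes only between presentations.*

*Proof.* Use episodes of length $B$. Put $t_0=\lceil n/B\rceil$ and $R=2\sqrt n$. Choose $P$ of order (11), so that (8) holds and $2t_0\le P^2/(40k)$.

Before each episode, reset $\theta$ to zero with probability $\lambda=1/(2t_0)$. After each episode, redraw the weight with mean $\sin\theta$. This takes $2P$ states.

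The number of episodes since the last reset lies in $[t_0,2t_0]$ with probability

$$
(1-\lambda)^{t_0-1}-(1-\lambda)^{2t_0}\ge\tfrac12-\tfrac1e>\tfrac18 .
$$

In that event, (10) applies to each of the latest $n$ memories. Otherwise their signal is nonnegative by (9). Starting the process at $\theta=0$ only shortens these runs without discarding a memory, so the bound holds from the outset. $\square$

This gives the extensive lifetime $n=\lfloor N/(160\epsilon)^2\rfloor$. For fixed $k$ and long episodes, the area under the SNR curve is of order at least $\sqrt NM^k$, in place of the bound $\sqrt N(M-1)$ of [4].

### 4.2 The frontier at every lifetime

Let $M^*$ be the least number of states that gives lifetime $n$ at threshold $\epsilon$, using $N$ synapses, $k$ presentations and episodes of length at most $B$. Put

$$
G=\frac{\epsilon^3n^2}{N^{3/2}},\qquad\mu=\max\left\{1,\;G^{1/k},\;\frac G{\sqrt B}\right\}. \tag{12}
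$$

**Theorem 5.** *For all $k,B\ge1$ and $3\le n\le cN/\epsilon^2$,*

$$
\frac{c\,\mu}{(\log n)^{1/k}}\;\le\;M^*\;\le\;C\mu\log^3n. \tag{13}
$$

*Proof of the lower bound.* Lifetime $n$ implies $A^3\ge nG$. Theorem 1 then gives $M\ge G/\sqrt{3B}$. Next, $G\le\sqrt n$, so either $M^k\ge G$ or $\log(nM^k)\le\frac32\log n$. In the latter case, Theorem 2 gives $M^k\ge cG/\log n$. $\square$

The upper bound is proved in §S3 and §S4, by feeding the output of the vernier into a small amplifier whose rule varies in time. Setting $M\approx\mu$ and solving for $n$ gives (1).

For fixed $k$ and $\epsilon$, the number of states needed for an extensive lifetime is therefore

$$
\max\left\{N^{1/2k},\ \sqrt{N/B}\right\}, \tag{14}
$$

within a factor $O((\log N)^{1/k})$. The vernier alone attains this.

We can also quantify the cost of unreliable replay. Fix $\gamma,\delta\in(0,1/2)$, and ask for an extensive lifetime with $N^\gamma$ states and no restriction on the schedule. With exact replay, any fixed $k_0>1/(2\gamma)$ presentations suffice. With error rate $\delta$, Theorem 3 forces $k=\Omega(\log N)$.

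That many presentations are also enough. In each of the $k_0-1$ replays, repeat every memory $O(\log N)$ times in a row and take the majority. This multiplies the number of states by $O(\log N)$ and reduces the error probability to $N^{-3}$. The expected number of such votes since the last reset is $O(N)$, so each $m_j$ in Theorem 4 changes by only $O(N^{-2})$.

### 4.3 Consequences for streaming algorithms

A synapse that sees a single episode is a randomized $k$-pass algorithm with $\log_2M$ bits of memory and free access to its position in the stream.

**Corollary 6.** *Fix $k$.*

*(a) Computing the majority of $n$ fair signs in $k$ passes with success probability $0.99$ takes $(\frac1{2k}+o(1))\log_2n$ bits, and this many suffice.*

*(b) For $1/3<\gamma\le1/2$, distinguishing independent signs of mean $n^{-\gamma}$ from those of mean $-n^{-\gamma}$, with success probability $2/3$ in $k$ passes, takes at least $(\frac{3\gamma-1}k-o(1))\log_2n$ bits.*

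*Proof.* (a) Let $S=\sum_jX_j$. Success implies $A\ge\mathbb E[wS]\ge\mathbb E|S|-2\sqrt{0.01n}\ge\sqrt n/2$, and Theorem 2 applies.

Conversely, run the vernier with $R=10\sqrt n$ and $P=O(n^{1/2k})$, jumping each time to the nearest point of the next ring. The final angle is $\omega S+o(1)$. Its sine has the sign of $S$ unless $|\omega S|=o(1)$ or $|\omega S|>3$. These events have total probability at most $1/900+o(1)$.

(b) Let $F(y)$ be the mean output when the inputs have mean $y$. Such inputs arise by fixing each one to $\operatorname{sgn}y$ with probability $|y|$ and leaving the others fair. The expected sum of $m_j$ over the fair inputs is $(1-|y|)F'(y)$. Every restricted algorithm obeys (6). Since $F$ changes by at least $2/3$ across $[-n^{-\gamma},n^{-\gamma}]$, the right side of (6) is at least $cn^\gamma$. $\square$

Part (a) identifies the constant in [9, Theorem 1.2]. Part (b) shows that the threshold $1/3$ of [10] persists for any fixed number of passes.

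## 5 Discussion

We have extended the search over all synaptic models in [4] to synapses that receive replay. We found that (a) $k$ presentations can raise the effective number of states from $M$ to $M^k$, and essentially no further; (b) a buffer of $B$ memories can multiply it by at most about $\sqrt B$; (c) these two constraints determine the number of states needed for every lifetime up to a constant fraction of the maximum, within polylogarithmic factors; and (d) at a fixed replay error rate, reducing the states needed for an extensive lifetime by a power of $N$ takes $\Theta(\log N)$ presentations.

These results show that replay can be very powerful, and also that its power is expensive. One replay reduces the states needed for an extensive lifetime from $N^{1/2}$ to $N^{1/4}$. To do so, it must reproduce episodes of about $\sqrt N$ memories with a vanishing error rate. Sparse, imprecise replay of unrelated memories cannot change the scaling of lifetime. Its benefits would have to come from features outside this framework, such as structure shared between memories. Our constructions establish limits, and their constants are too large for them to serve as quantitative biological models.

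The main open question concerns order. The vernier, Theorem 1 and Theorem 3 are all indifferent to the order of replay within an episode. Our proof of Theorem 2 needs the original order. We do not know whether exact replay in reverse [14], or in shuffled order, can beat $M^k$.

# Supplementary material

## S1 Proof of Theorem 2

### S1.1 Running the presentations side by side

Consider episode $b$, and number its memories $1,\dots,\ell$. Let $s$ be the entering state, with law $p$. Let $z=(z_1,\dots,z_k)$ list the states at the ends of the presentations. Write $Y_{b-1}=f_0(s)$ and $Y_b=f_1(z_k)$, and put $\Delta(s,z)=f_1(z_k)-f_0(s)$.

On the set of $M^k$ tuples of states, define

$$
\mathbf T_j^x=\bigotimes_{i=1}^k\mathbf M_{i,j}^x,\qquad\mathbf T_j=\tfrac12(\mathbf T_j^++\mathbf T_j^-),\qquad\mathbf D_j=\tfrac12(\mathbf T_j^+-\mathbf T_j^-).
$$

Let $\iota(s,z)=(s,z_1,\dots,z_{k-1})$ list the states at the starts of the presentations. Given the inputs, the synapse is a Markov chain, so

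$$
\Pr(z\mid s,X)=\big[\mathbf T_1^{X_1}\cdots\mathbf T_\ell^{X_\ell}\big]_{\iota(s,z),\,z}. \tag{S1}
$$

Call the chain with transition matrices $\mathbf T_j$ the *parallel chain*. For a tuple $a$, set

$$
\alpha_j(s,z,a)=p(s)\,[\mathbf T_1\cdots\mathbf T_j]_{\iota(s,z),\,a},\qquad\beta_j(a,z)=[\mathbf T_{j+1}\cdots\mathbf T_\ell]_{a,z}.
$$

Along the parallel chain started at $\iota(s,z)$, the value $\beta_j(\cdot,z)$ is a martingale. It starts at $q(s,z)=\Pr(z\mid s)$ and ends in $\{0,1\}$. Its mean absolute step from $a$ is

$$
d_j(a,z)=\sum_{a'}\mathbf T_j(a,a')\,\big|\beta_j(a',z)-\beta_{j-1}(a,z)\big|.
$$

Since $m_j=\mathbb E[X_j\Delta_b]$, equation (S1) gives

$$
m_j=\sum_{s,z,a}\Delta(s,z)\,\alpha_{j-1}(s,z,a)\,[\mathbf D_j\beta_j](a,z).
$$

The rows of $\mathbf D_j$ sum to zero, and $|\mathbf D_j|\le\mathbf T_j$ entrywise. Hence $|\mathbf D_j\beta_j|\le d_j$.

For $u\ge0$, define

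$$
g_{jza}(u)=\sum_s\alpha_{j-1}(s,z,a)\,\mathbf 1\{\Delta(s,z)>u\}.
$$

Splitting $\Delta$ into its positive and negative parts gives $A\le A_++A_-$, where

$$
A_+=\sum_{j\in J}\sum_{z,a}d_j(a,z)\int_0^\infty g_{jza}(u)\,du. \tag{S2}
$$

Here each term is defined within the episode containing $j$, and $A_-$ is the same expression with $w$ replaced by $-w$. It suffices to bound $A_+$.

### S1.2 Splitting the area into three factors

For $g\ge0$ and $r>0$, splitting the integral at $r$ gives $\int g\le(r\int g^2)^{1/2}+r^{-1}\int ug$. Equating the two terms yields the Carlson-type inequality

$$
\int g\le2\Big(\int ug\Big)^{1/3}\Big(\int g^2\Big)^{1/3}.
$$

Insert this in (S2) and apply Hölder's inequality:

$$
A_+\le2\,(I_1I_2I_3)^{1/3},\qquad I_1=\sum\beta_{j-1},\quad I_2=\sum\frac{d_j^2}{\beta_{j-1}}\int ug,\quad I_3=\sum d_j\int g^2. \tag{S3}
$$

All three sums run over $j\in J$, $z$ and $a$. Terms with $\beta_{j-1}=0$ have $d_j=0$ and are omitted.

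**The first factor counts states.** Each $\beta_{j-1}$ is a stochastic matrix with $M^k$ rows, so

$$
I_1=nM^k. \tag{S4}
$$

**The second factor is paid for by entropy.** If $\xi\ge0$ has mean $\beta$, Pinsker's inequality gives

$$
\mathbb E[\xi\log\xi]-\beta\log\beta\ge\frac{(\mathbb E|\xi-\beta|)^2}{2\beta}.
$$

Summing this along the martingale for fixed $s,z$, we get

$$
\sum_{j,a}\alpha_{j-1}(s,z,a)\frac{d_j(a,z)^2}{\beta_{j-1}(a,z)}\le2\,p(s)\,q(s,z)\log\frac1{q(s,z)}.
$$

Also $\int ug_{jza}\le\frac12\sum_s\alpha_{j-1}\Delta^2$. The contribution of episode $b$ to $I_2$ is therefore at most $\mathbb E[\Delta_b^2\log(1/q)]$, with the expectation taken under the true law of $(s,z)$.

Now use $\Delta_b^2\le4$, $(\log y)_+\le y/e$ and $\mathbb E[1/q]\le M^k$. They give

$$
\mathbb E\Big[\Delta_b^2\log\frac1q\Big]\le\log(nM^k)\,\mathbb E\Delta_b^2+4\,\mathbb E\Big(\log\frac1{nM^kq}\Big)_+\le\log(nM^k)\,\mathbb E\Delta_b^2+\frac4{en}.
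$$

At most $n$ episodes meet $J$. By (4),

$$
I_2\le\log(nM^k)+2. \tag{S5}
$$

**The third factor is paid for by collisions.** Fix $z$ and $u$. Run two independent parallel chains from $\iota(s,z)$ and $\iota(s',z)$. The minimum of their two values of $\beta_j(\cdot,z)$ is a nonnegative supermartingale.

If both chains are at $a$ before step $j$, their next values $\xi,\xi'$ are independent with the same law. The minimum then falls in expectation by $\frac12\mathbb E|\xi-\xi'|\ge\frac12d_j(a,z)$.

Weight each starting pair by $p(s)p(s')$, keeping only pairs with $\Delta(s,z)>u$ and $\Delta(s',z)>u$. The weight of finding both chains at $a$ before step $j$ is then $g_{jza}(u)^2$. Hence

$$
\sum_{j,a}d_j(a,z)\,g_{jza}(u)^2\le2\sum_{s,s'}p(s)p(s')\,\mathbf 1\{\Delta(s,z)>u,\ \Delta(s',z)>u\}\min\{q(s,z),q(s',z)\}.
$$

By symmetry, we may restrict to $f_0(s)\le f_0(s')$ at the cost of a factor two. Bound the minimum by $q(s,z)$, integrate over $u$, and sum over $z$. The contribution of episode $b$ to $I_3$ is at most

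$$
4\,\mathbb E\big[\mathbf 1\{Y_{b-1}\le Y'_{b-1}\}\,(Y_b-Y'_{b-1})_+\big]. \tag{S6}
$$

If a random variable $\xi$ has mean $y\le y'$, then $\mathbb E|\xi-y'|-|y-y'|=2\,\mathbb E(\xi-y')_+$. When $y>y'$, the left side is still nonnegative. Thus (S6) is at most

$$
2\big(\mathbb E|Y_b-Y'_{b-1}|-\Gamma_{b-1}\big)\le2(\Gamma_b-\Gamma_{b-1}),
$$

where the last step is Jensen's inequality for $Y'$. Summing over episodes gives $I_3\le2$.

Combining the three estimates,

$$
A\le4\left[2nM^k\left(2+\log(nM^k)\right)\right]^{1/3},
$$

which implies (6). $\square$

## S2 Proof of Theorem 3

Add ignored presentations so that every memory has exactly $k$. Let $\xi_j\in\{\pm1\}^k$ list the events delivered for memory $j$. These vectors are independent, and each takes every value with probability at least $\delta^{k-1}/2$. We may therefore generate $\xi_j$ from a mixture that uses the uniform law with probability $(2\delta)^{k-1}$.

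Whenever the uniform law is used for some $j\in J$, hide one uniformly chosen coordinate of $\xi_j$. Reveal all other events, and call the revealed information $\mathcal F$. Given $\mathcal F$, there are at most $n$ hidden events. They are independent fair signs, and each is read at most once. Theorem 1 with $B=1$ gives

$$
\sum_{\text{hidden }\zeta}\big|\mathbb E[\zeta w\mid\mathcal F]\big|\le2(nM)^{1/3}. \tag{S7}
$$

Put $h_j(y)=\mathbb E[w\mid\xi_j=y]$. Hiding a coordinate leaves $\xi_j$ undetermined along one edge $\{y,y'\}$ of the cube. Each of the $k2^{k-1}$ edges occurs with probability $\delta^{k-1}/k$. Given that edge, $\mathbb E[\zeta w\mid\mathcal F]$ has mean $\pm\frac12(h_j(y)-h_j(y'))$. Averaging (S7) therefore yields

$$
\frac{\delta^{k-1}}{2k}\sum_{j\in J}\ \sum_{\text{edges}}|h_j(y)-h_j(y')|\le2(nM)^{1/3}.
$$

Finally, $m_j=\mathbb E[X_jh_j(\xi_j)]$ and $\mathbb EX_j=0$. So $|m_j|\le\frac12(\max h_j-\min h_j)$, which is at most half the sum over edges. $\square$

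## S3 An amplifier with few states

Call a machine *serial* if it reads each input once and, at each step, the transition from only one state depends on that input. The exponent in the next lemma is due to [10], where it is approached by simulating recursive majority without a stack. We need a version with no loss in the exponent and with a guarantee for every input, so we give a separate construction.

**Lemma S1.** *For every $\nu\ge1$, there is a serial machine on $\nu$ fair signs, with $O(\log^2(2\nu))$ states, whose $\pm1$ output has mean zero and has correlation at least $c\nu^{-2/3}$ with every input.*

*Proof.* Let $L$ be the least positive integer with $L^{3/2}8^L\ge\nu$, and put $K=16L$. We construct a machine with $O(L^2)$ states and at least $L^{3/2}8^L$ inputs, each having correlation at least $c\,4^{-L}/L$. Replacing surplus inputs by private coins then proves the lemma.

**Lines as transitions.** The state will be a martingale $Y\in[0,3]$ with mean $3/2$. The output is drawn with mean $(2Y-3)/3$. Following [15], represent the law of $Y$ by

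$$
V(x)=3K\,\mathbb E|x-Y|-9K/4 .
$$

Finitely supported laws correspond to convex piecewise linear functions on $[0,3]$ with end values $9K/4$ and slopes in $[-3K,3K]$. The atoms lie at the kinks and possibly at the endpoints.

Suppose a line $\Lambda$ exceeds $V$ exactly on $(a,b)\subset[0,3]$. Replacing $V$ by $\max(V,\Lambda)$ amounts to moving every atom in $(a,b)$ to $\{a,b\}$ while preserving its mean. This can be done *silently*, with private randomness.

It can instead be done by a *reading step* at a point $x\in(a,b)$. First empty $(a,x)$ and $(x,b)$ silently, leaving some mass $\pi$ at $x$. Then read a sign $\zeta$. Send $x$ to $b$ with probability $r+\zeta\min(r,1-r)$, where $r=(x-a)/(b-a)$, and otherwise send it to $a$. This gives

$$
\mathbb E[\zeta Y]=\pi\min(x-a,b-x)\ge\pi\frac{(x-a)(b-x)}{b-a}=\frac{\Lambda(x)-V(x)}{6K}. \tag{S8}
$$

Later martingale steps preserve this correlation. Silent steps can be absorbed into the preceding reading step or the initial law, so the machine is serial.

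**A slowly rising convex function.** Let $\phi$ be the quadratic B-spline supported on $[0,3]$. It is continuously differentiable, with $0\le\phi\le1$, $|\phi''|\le2$, $\int\phi=1$, and

$$
4\phi(x)=\phi(2x)+3\phi(2x-1)+3\phi(2x-2)+\phi(2x-3).
$$

A *bump of level $j$* is a function $4^{-j}\phi(2^jx-i)$ with $i$ an integer. It is the sum of eight bumps of level $j+1$, counted with multiplicity, which we call its children.

Take $L$ copies of $\phi$ as roots and expand them down to leaves of level $L$. Starting from $U(x)=K(x-3/2)^2$, add the leaves to $U$ in depth-first order. The leaves added so far can always be grouped into at most $L$ roots and at most seven bumps of each other level. Thus

$$
K\le U''\le3K
$$

almost everywhere, at every stage. The end values of $U$ stay at $9K/4$.

The *chords* of a level-$j$ bump are the $3K$ lines that interpolate the current $U$ between consecutive multiples of $2^{-j}/K$ in its support. On the support, their maximum lies between $U$ and $U+3\cdot4^{-j}/(8K)$. Elsewhere it is at most $U$.

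**The machine.** Start with $V$ equal to the maximum of the level-0 chords of the initial $U$. Put $h=4^{-L}/12$. After adding each leaf to $U$, do the following.

1. While some $x$ has $U(x)-V(x)\ge h$, add the tangent to $U$ at $x$ by a reading step at $x$.
2. Silently add the chords of the leaf, and then those of each ancestor that has just been completed.

Then $V\ge U$ holds between leaves, so every reading point lies in the support of the current leaf. Since $U''\le3K$, two reading points for the same leaf are at least $\sqrt{2h/(3K)}$ apart. Step 1 therefore stops after at most $3\sqrt{18K}+1\le4K$ readings. By (S8), each input has correlation at least $h/(9K)=4^{-L}/(1728L)$ with the output.

**Counting states.** Once the chords of a completed bump are added, all other lines added while processing that bump become redundant. On its support they lie below the new interpolant, because $U$ has only increased and the meshes are nested. Off its support they lie below $U$, which is unchanged there, and hence below the function $V$ from before the bump began. Likewise, the chords of a root dominate all earlier lines.

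So $V$ is always the maximum of at most eight sets of chords per level and at most $4K$ tangents. It has $O(KL)=O(L^2)$ pieces.

**Counting inputs.** The integral of $U$ rises by $L$, so that of $V$ rises by at least $L-9/(8K)$.

The chords of a level-$j$ bump raise $\int V$ by at most $9\cdot8^{-j}/(8K)$. For a leaf there is an additional term of at most $3\cdot2^{-L}h=8^{-L}/4$. There are $L8^j$ bumps of level $j$. Reading steps must therefore supply at least

$$
L-\frac L4-\frac{9(L+2)}{128}\ge\frac L2 .
$$

During step 1 we have $V\ge U-4^{-L}$, and the tangent at $x$ lies below $U(y)-K(y-x)^2/2$. One reading thus supplies at most

$$
\int\left(4^{-L}-Ky^2/2\right)_+dy\le\frac{8^{-L}}{2\sqrt L}.
$$

Hence there are at least $L^{3/2}8^L$ readings. $\square$

## S4 Proof of the upper bound in Theorem 5

**Parameters.** Put $\sigma=\epsilon/\sqrt N$, so that $G=\sigma^3n^2$. Round $n$ up and $B$ down to powers of four. Ignore all presentations after the first $\lceil\log_2n\rceil$. These changes alter $\mu$ by at most a constant factor.

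Let $R$ be the least power of two with $R\ge\max(1,C_1G)$, where $C_1$ is a large constant. If the constant $c$ in the hypothesis is small enough, then $R\le\sqrt n$.

Use episodes of length $B'=\min(B,R^2)$, and take $P=\lceil C\mu\log^2n\rceil$. We have $R\le C'\mu^k$ and $R/\sqrt{B'}\le C'\mu$, where $C'$ depends only on $C_1$. For large $C$, the required primes therefore exist, (8) holds, and $R^2/B'\le P^2/(40k)$.

**One block.** For each $b\in\{B',4B',\dots,n\}$, we build a device that processes $b$ consecutive memories and outputs a sign.

If $b\le R^2$, use the vernier with $\sqrt b$ in place of $R$, and output a sign with mean $\sin\theta$. By (10), its correlation with each memory is at least $1/(10\sqrt b)$.

If $b>R^2$, divide the block into $\nu=b/R^2$ pieces. Running the vernier afresh on each piece would produce independent fair signs $\zeta_1,\dots,\zeta_\nu$. Feed these to the machine of Lemma S1. The vernier needs to run only when that machine is in its one input-dependent state; in any other state the synapse waits. So $P+O(\log^2n)$ states suffice.

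For memory $j$ in piece $i$, we have $\mathbb E[X_j\mid\zeta]=\zeta_i\,\mathbb E[X_j\zeta_i]$. The two correlations therefore multiply, giving at least $c\nu^{-2/3}/R=cR^{1/3}b^{-2/3}$.

Since $b\le n$ and $R\le\sqrt n$, in both cases every memory has correlation at least

$$
\sigma_b=cR^{1/3}n^{-1/6}b^{-1/2}
$$

with the output of its block.

**Ongoing storage.** Each synapse initially chooses one value of $b$, with probability proportional to $\sqrt b$, and keeps that choice in its state. Each value has probability at least $\frac12\sqrt{b/n}$.

The synapse runs the corresponding device on successive blocks of length $b$. At the end of each block, it overwrites its weight with the output with probability $1/2$. A memory in the $u$th most recent completed block then has signal at least $2^{-u}\sigma_b$. A memory in an unfinished block has signal zero.

At the end of an episode, consider the $t$th most recent memory, where $t\le n$. If $t\le B'$, take $b=B'$. Otherwise take the largest available $b\le t$. In either case the memory lies in one of the last four completed blocks of length $b$. All other choices of $b$ contribute nonnegative signal, so

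$$
m_j\ge\frac12\sqrt{\frac bn}\cdot\frac{\sigma_b}{16}\ge cR^{1/3}n^{-2/3}\ge c\,C_1^{1/3}\sigma .
$$

For large $C_1$ this is at least $\sigma$, which gives lifetime $n$. There are $O(\log n)$ choices of $b$, each using $O(P+\log^2n)$ states, for a total of $O(\mu\log^3n)$. $\square$
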